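\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Nsw}{N_{\mathrm{sw}}}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{Regret of CSI-Free Movable Antenna Positioning: A Short Proof via a Log-Determinant Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A movable antenna array without channel state information must learn where to stand while paying for every move. Choi, Tae, Lee, and Hong proposed CoMoveUCB for this task and bounded its dynamic regret by $\tO(M^{5/4}T^{7/8}V_T^{1/8})$ for $M$ antennas, horizon $T$, and variation budget $V_T$. We give a short proof of their theorem that imports only the standard self-normalized concentration inequality. The main step is deterministic: for any bounded observations, the change of the acquisition function is controlled by the change of one log-determinant. The number of target switches is thereby bounded without reference to the accuracy of the estimator or to the variation of the reward. The information gain of the kernel is bounded by truncating a Taylor series. With the window and the margin retuned, the same proof gives $\tO(M^{9/7}T^{6/7}V_T^{1/7})$.
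\end{abstract}

\section{Introduction}
\label{sec:intro}

A movable antenna (MA) array improves its channel by relocating its elements~\cite{zhu2024}. When no channel state information (CSI) is available, the value of a configuration is learned only by visiting it. Each visit takes time and energy, and what it reveals becomes obsolete as the environment changes.

Choi, Tae, Lee, and Hong cast this task as a nonstationary kernelized bandit, first for one antenna~\cite{choi-single} and then for an array~\cite{choi-array}. Their array algorithm, CoMoveUCB, computes an upper confidence bound (UCB) from the last $w$ observations, steers toward a target, and replaces the target only when another configuration leads it by a margin $\Delta$. Their main result~\cite[Thm.~1]{choi-array} is a dynamic regret of $\tO(M^{5/4}T^{7/8}V_T^{1/8})$.

Their proof, the only one we know of, is spread over the two papers and has two demanding parts. The first bounds the cumulative drift of the acquisition function, on which the number of target switches depends. That bound~\cite[Lemma~6]{choi-single} is probabilistic, uses both a forward and a reverse chain decomposition of the information gain, and has a separate term for the variation of the reward. The second bounds the information gain of the kernel~\cite[Lemmas~1 and~2]{choi-array}. It derives subadditivity from Ostrowski's theorem, expands the kernel into several types of component, dominates their spectra through Bochner's theorem, and then appeals to the rates for squared exponential kernels in~\cite{srinivas2010}.

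This paper replaces both parts by direct arguments and writes out the whole proof.
\begin{itemize}
\item We bound the drift for an arbitrary bounded sequence of observations. An observation at a point of posterior standard deviation $u$ moves the estimate by $O(u)$ times the prediction error. That error is $O(1+u\sqrt{w})$ simply because the regression weights are small. This crude estimate suffices, since $u^2$ is paid for by an increment of a log-determinant. Deletions need no separate analysis, since the log-determinant can lose only what it has gained.

\item We bound the information gain of the whole kernel at once, by observing that its Gram matrices are close to matrices of low rank.

\item We obtain one regret bound for general $w$ and $\Delta$, which contains~\cite[Thm.~1]{choi-array}. As $V_T$ no longer enters the switch count, a longer window improves the rate to $\tO(M^{9/7}T^{6/7}V_T^{1/7})$.
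\end{itemize}

Several ingredients are borrowed. Charging the movement to the switches and the switches to the drift, and viewing a slide of the window as an insertion and a deletion, are ideas of~\cite{choi-single}. The slots at which the array is at rest are treated as in the usual analysis of sliding-window UCB~\cite{cheung2019,touati2020,zhou2021}. The variance identity~\eqref{eq:identity} appears in~\cite{vakili-simple}. A log-determinant limits the switches of the algorithm in~\cite{abbasi2011}, which, unlike CoMoveUCB, tests it explicitly. Low-rank approximation is an established route to the information gain~\cite{vakili-gain}, and polynomial truncation of analytic kernels is classical~\cite{little1984} and is used for this purpose in~\cite{janz2026}.

Sections~\ref{sec:system} and~\ref{sec:algorithm} recall the problem and the algorithm. Section~\ref{sec:analysis} contains the proof, and Section~\ref{sec:conclusion} closes the paper.

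\emph{Notation:} For a function, $\|\cdot\|_\infty$ is the supremum over the feasible configurations. As in~\cite{choi-array}, the parameters $D$, $\rho_{\max}$, $c_{\mathrm e}$, $\eta$, $\varrho$, $\sigma_f$, $B$, $g_{\max}$, $\sigma_\epsilon$ and the shape parameters of the kernel, all introduced below, are constants. Implied constants may depend on them, but not on $M$, $T$, $V_T$, $w$, $\Delta$, or $\delta$. The symbol $\tO(\cdot)$ also suppresses powers of $\log(2T/\delta)$.

\section{System Model and Problem Formulation}
\label{sec:system}

We recall the part of the model of~\cite{choi-array} on which the theorem depends.

\subsection{System Model}

In slot $t$ the $M$ antennas occupy a point $\bx_t$ of
\begin{equation*}
\cC\triangleq\{\bx\in[0,D]^M: x_{m+1}-x_m\ge d,\ 1\le m<M\}.
\end{equation*}
They start from a given $\bx_0\in\cC$, and each move obeys $\|\bx_t-\bx_{t-1}\|_\infty\le\rho_{\max}$. The array earns the sum rate $g_t(\bx_t)$, spends the energy $c_{\mathrm e}\|\bx_t-\bx_{t-1}\|_1$, and observes $r_t=g_t(\bx_t)+\epsilon_t$. The maps $g_t$ are unknown, and their variation budget is $V_T\triangleq\sum_{t=2}^T\|g_t-g_{t-1}\|_\infty$.

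\subsection{Problem Formulation}

The dynamic regret $\cR_T$ is the largest total reward, net of energy, of any admissible trajectory over $T\ge2$ slots, minus that of the learner. Since energy is nonnegative,
\begin{equation}
\cR_T\le\sum_{t=1}^T\Big(\max_{\cC}g_t-g_t(\bx_t)+c_{\mathrm e}\|\bx_t-\bx_{t-1}\|_1\Big).
\label{eq:regret}
\end{equation}
We call the $t$th summand the \emph{loss} of slot $t$.

\section{Compositional Kernelized Bandit}
\label{sec:algorithm}

This section restates CoMoveUCB~\cite[Alg.~1]{choi-array}.

\subsection{Reward Estimation}

The one-antenna kernel of~\cite{choi-single} has the profile
\begin{equation*}
h(y)=b_{\mathrm c}+b_0e^{-y^2/2\varsigma_0^2}
+\sum_{q=1}^Q b_q\cos\Big(\frac{2\pi y}{\lambda_q}\Big)e^{-y^2/2\varsigma_q^2},
\end{equation*}
with nonnegative weights summing to one. Writing $h_2(y,y')\triangleq h(y)h(y')e^{-(y-y')^2/2\varsigma_{\mathrm p}^2}$ and $\mathbf y=\bx-\bx'$, the compositional kernel is
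\begin{equation}
k(\bx,\bx')=\frac{\sigma_f^2}{M+\binom M2}
\Big[\sum_{m}h(y_m)+\sum_{i<j}h_2(y_i,y_j)\Big].
\label{eq:kernel}
\end{equation}
It is positive semidefinite, with $k(\bx,\bx)=\sigma_f^2$. Its reproducing kernel Hilbert space $\mathcal H_k$ is separable, since $k$ is continuous and $\cC$ is compact. We write $\phi(\bx)\triangleq k(\cdot,\bx)$ and $\phi_s\triangleq\phi(\bx_s)$.

For a set $\cI$ of observation indices, let $\mathbf K_\cI=[k(\bx_s,\bx_{s'})]_{s,s'\in\cI}$ and $\mathbf k_\cI(\bZ)=[k(\bZ,\bx_s)]_{s\in\cI}$. With a ridge $\varrho>0$, the regression weights, the posterior mean, and the posterior covariance are
\begin{align*}
\ba_\cI(\bZ)&=(\mathbf K_\cI+\varrho\mathbf I)^{-1}\mathbf k_\cI(\bZ),\\
\mu_\cI(\bZ)&=\ba_\cI(\bZ)^{\mathsf T}[r_s]_{s\in\cI},\\
\kappa_\cI(\bZ,\bZ')&=k(\bZ,\bZ')-\ba_\cI(\bZ)^{\mathsf T}\mathbf k_\cI(\bZ').
\end{align*}
The posterior variance is $\sigma_\cI^2(\bZ)=\kappa_\cI(\bZ,\bZ)\le\sigma_f^2$, and the UCB is $U_\cI\triangleq\mu_\cI+\beta\sigma_\cI$.

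The window $\cW_t$ consists of the indices in $(t-w,t]$ that carry an observation, and a subscript $t$ on $\mu$, $\sigma$, or $U$ stands for $\cW_t$. Initial observations, if any are supplied, are samples of the initial map. They receive consecutive indices ending at $0$, and we set $g_s=g_1$ for $s\le0$. (If they come from a different map $g_0$, then $\|g_1-g_0\|_\infty$ is counted in $V_T$.)

\subsection{Movement-Aware Selection}

With the price $\tilde c=(c_{\mathrm e}+\eta\sigma_f/\rho_{\max})/w=O(1/w)$, the acquisition function is
\begin{equation}
F_t(\bZ)=U_t(\bZ)-\tilde c\,\|\bZ-\bx_t\|_1 .
\label{eq:acq}
\end{equation}
Initially $\bZ_0=\bx_1=\bx_0$. After observing $r_t$, the algorithm finds a maximizer $\bZ_t^\star$ of $F_t$ and sets
\begin{equation}
\bZ_t=\begin{cases}
\bZ_t^\star,&F_t(\bZ_t^\star)>F_t(\bZ_{t-1})+\Delta,\\
\bZ_{t-1},&\text{otherwise}.
\end{cases}
\label{eq:persist}
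\end{equation}
The first case is a \emph{switch}, and $\Nsw$ counts the switches up to slot $T$. Each antenna then advances toward its target at full speed: $x_{t+1,m}$ is the median of $x_{t,m}-\rho_{\max}$, $z_{t,m}$, and $x_{t,m}+\rho_{\max}$. The median is monotone and commutes with translations, so the step preserves the spacing. A target that is kept is reached within $H\triangleq\lceil D/\rho_{\max}\rceil$ steps.

\section{Regret Analysis}
\label{sec:analysis}

The proof is organized around the potential
\begin{equation*}
L(\cI)\triangleq\log\det(\mathbf I+\varrho^{-1}\mathbf K_\cI)\ge0,\qquad L(\emptyset)=0.
\end{equation*}
Section~\ref{subsec:gain} bounds its size and its total variation as the window slides. Section~\ref{subsec:switch} charges the switches to that variation, and Section~\ref{subsec:main} adds up the losses. Throughout, the window fits the horizon, in the sense that $w=O(T)$; see Remark~\ref{rem:range}.

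\subsection{Preliminaries}

The assumptions are those of~\cite{choi-array}.

\begin{assumption}[Reward]\label{as:reward}
Each $g_t$ lies in $\mathcal H_k$, has norm at most $B$, and takes values in $[0,g_{\max}]$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
Given $\bx_s$ and all earlier observations, $\epsilon_s$ has mean zero and is $\sigma_\epsilon$-sub-Gaussian.
\end{assumption}

\begin{assumption}[Exact target selection]\label{as:exact}
In each slot, $F_t(\bZ_t^\star)=\max_\cC F_t$.
\end{assumption}

The maximum information gain $\gamma_n$ is the largest value of $\frac12\log\det(\mathbf I+\varrho^{-1}\mathbf K)$ over the Gram matrices $\mathbf K$ of at most $n$ points of $\cC$, repetitions allowed. The confidence parameter is the usual radius, or any upper estimate of it of order $\tO(M)$:
\begin{equation}
B+\sigma_\epsilon\sqrt{\frac2\varrho\Big(\gamma_w+\log\frac{2T}\delta\Big)}\le\beta=\tO(M).
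\label{eq:beta}
\end{equation}
Lemma~\ref{lem:gain} shows that the left-hand side is itself $\tO(M)$. The radius comes from the following inequality.

\begin{fact}[{\cite[Cor.~3.5]{abbasi-thesis}, \cite[Thm.~1]{whitehouse2023}}]\label{fact:sn}
Let $\cI$ be a fixed interval of indices and $\Lambda=\varrho\,\mathrm{Id}+\sum_{s\in\cI}\phi_s\otimes\phi_s$. Under Assumption~\ref{as:noise}, for any $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\begin{equation*}
\Big\|\Lambda^{-1/2}\sum_{s\in\cI}\epsilon_s\phi_s\Big\|_{\mathcal H_k}^2
\le\sigma_\epsilon^2\Big(L(\cI)+2\log\frac1{\delta'}\Big).
\end{equation*}
\end{fact}

We also need some algebra of ridge regression, which holds for any data. For $\ba=\ba_\cI(\bZ)$, expanding the square gives
\begin{equation}
\sigma_\cI^2(\bZ)=\Big\|\phi(\bZ)-\sum_{s\in\cI}a_s\phi_s\Big\|_{\mathcal H_k}^2+\varrho\|\ba\|_2^2 .
\label{eq:identity}
\end{equation}
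Hence, by the Cauchy--Schwarz inequality,
\begin{equation}
\|\ba_\cI(\bZ)\|_1\le\sqrt{w/\varrho}\;\sigma_\cI(\bZ)\qquad\text{if }|\cI|\le w.
\label{eq:weights}
\end{equation}
If $\cJ=\cI\cup\{s\}$ with $s\notin\cI$, and $u=\sigma_\cI(\bx_s)$, then the Schur complement of $\mathbf K_\cI+\varrho\mathbf I$ in $\mathbf K_\cJ+\varrho\mathbf I$ is $\varrho+u^2$. Block elimination yields the familiar updates
\begin{align}
\mu_\cJ(\bZ)-\mu_\cI(\bZ)&=\frac{\kappa_\cI(\bZ,\bx_s)}{\varrho+u^2}\big(r_s-\mu_\cI(\bx_s)\big),\label{eq:upd-mean}\\
\sigma_\cI^2(\bZ)-\sigma_\cJ^2(\bZ)&=\frac{\kappa_\cI(\bZ,\bx_s)^2}{\varrho+u^2},\label{eq:upd-var}\\
L(\cJ)-L(\cI)&=\log\Big(1+\frac{u^2}\varrho\Big)\ge\frac{u^2}{\varrho+u^2}.\label{eq:upd-det}
\end{align}
Here $|\kappa_\cI(\bZ,\bx_s)|\le\sigma_\cI(\bZ)\,u$, because $\kappa_\cI$ is a covariance.

\subsection{Information Gain of the Compositional Kernel}
\label{subsec:gain}

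Each summand of~\eqref{eq:kernel} is an entire function of at most two coordinates, so few monomials suffice to approximate the kernel.

\begin{lemma}[Information gain]\label{lem:gain}
$\gamma_n=O\big(M^2\log^3(2n)\big)$.
\end{lemma}
\begin{IEEEproof}
The Taylor series $\sum c_{ab}\,y^ay'^b$ of the entire function $h_2$ converges absolutely at $(2D,2D)$. Discarding the terms of degree $a+b\ge p$ therefore changes $h_2$ on $[-D,D]^2$ by at most $2^{-p}\sum|c_{ab}|(2D)^{a+b}=O(2^{-p})$, and likewise for $h$. Since $k/\sigma_f^2$ is an average of such terms, the truncation changes $k$ by at most $C2^{-p}$, with $C$ independent of $M$.

As a function of $\bx$, the truncated kernel lies in the span of the monomials $x_i^ax_j^b$ with $0\le a,b<p$, of which there are at most $M^2p^2$. A Gram matrix $\mathbf K$ of at most $n$ points is thus within $Cn2^{-p}$, in spectral norm, of a matrix of rank at most $M^2p^2$. By the min--max principle, at most $M^2p^2$ eigenvalues of $\mathbf K$ exceed $Cn2^{-p}$. None exceeds $\operatorname{tr}\mathbf K\le n\sigma_f^2$, so
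\begin{equation*}
2\gamma_n\le M^2p^2\log(1+n\sigma_f^2/\varrho)+Cn^22^{-p}/\varrho .
\end{equation*}
Take $p=\lceil2\log_2(2n)\rceil$.
\end{IEEEproof}

Let $\cJ_t\triangleq\cW_{t-1}\cup\{t\}$. Each of $\cW_{t-1}$ and $\cW_t$ is obtained from $\cJ_t$ by removing at most one index. The potential gained and lost in slot $t$ are the nonnegative numbers
\begin{equation*}
\ell_t^+\triangleq L(\cJ_t)-L(\cW_{t-1}),\qquad
\ell_t^-\triangleq L(\cJ_t)-L(\cW_t).
\end{equation*}

\begin{lemma}[Variation of the potential]\label{lem:potential}
On every trajectory, $\sum_{t=1}^T(\ell_t^++\ell_t^-)=O(\gamma_wT/w)$.
\end{lemma}
\begin{IEEEproof}
Cut the horizon into $\lceil T/w\rceil$ blocks of at most $w$ consecutive slots. If the block of $t$ starts at $b$, then $\{b,\dots,t-1\}\subseteq\cW_{t-1}$. Additional observations reduce the variance by~\eqref{eq:upd-var}, so~\eqref{eq:upd-det} gives $\ell_t^+\le L(\{b,\dots,t\})-L(\{b,\dots,t-1\})$. Each block thus contributes at most $2\gamma_w$ to $\sum_t\ell_t^+$. Finally, $\sum_t(\ell_t^--\ell_t^+)=L(\cW_0)-L(\cW_T)\le2\gamma_w$.
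\end{IEEEproof}

\subsection{Bounding the Switches}
\label{subsec:switch}

The next lemma is the main step. It uses neither Assumption~\ref{as:reward} nor Assumption~\ref{as:noise}, and the observations may be any bounded numbers.

\begin{lemma}[Switches]\label{lem:switch}
Under Assumption~\ref{as:exact}, if $|r_s|\le\bar r$ for all $s\le T$, then
\begin{equation*}
\Nsw\le1+O\Big(\frac{T}{\Delta w}\big[(\bar r\sqrt w+\beta)(1+\gamma_w)+M\big]\Big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\cJ=\cI\cup\{s\}$ with $s\notin\cI$ and $|\cI|\le w$. Put $u=\sigma_\cI(\bx_s)$ and $q=u^2/(\varrho+u^2)$. By~\eqref{eq:weights}, $|\mu_\cI(\bx_s)|\le\bar r u\sqrt{w/\varrho}$. Substituting this in~\eqref{eq:upd-mean} and using $u\le\sqrt{\varrho/w}+u^2\sqrt{w/\varrho}$, we get
\begin{align*}
\|\mu_\cJ-\mu_\cI\|_\infty
&\le\sigma_f\bar r\,\frac{u+u^2\sqrt{w/\varrho}}{\varrho+u^2}\\
&\le\frac{\sigma_f\bar r}{\sqrt\varrho}\Big(\frac1{\sqrt w}+2q\sqrt w\Big).
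\end{align*}
By~\eqref{eq:upd-var}, $\sigma_\cI\ge\sigma_\cJ\ge\sigma_\cI\sqrt{1-q}\ge\sigma_\cI-\sigma_fq$ pointwise. As $q\le L(\cJ)-L(\cI)$ by~\eqref{eq:upd-det}, the two estimates give
\begin{equation}
\|U_\cJ-U_\cI\|_\infty\le O(\bar r\sqrt w+\beta)\Big(L(\cJ)-L(\cI)+\frac1w\Big),
\label{eq:stable}
\end{equation}
which also holds trivially for $\cJ=\cI$.

Apply~\eqref{eq:stable} with $\cJ=\cJ_t$, once for $\cI=\cW_{t-1}$ and once for $\cI=\cW_t$. The price term of~\eqref{eq:acq} changes by at most $\tilde cM\rho_{\max}=O(M/w)$ per slot. By Lemma~\ref{lem:potential}, the drift $S_T\triangleq\sum_{t=2}^T\|F_t-F_{t-1}\|_\infty$ therefore satisfies
\begin{equation*}
S_T=O\Big(\frac Tw\big[(\bar r\sqrt w+\beta)(1+\gamma_w)+M\big]\Big).
\end{equation*}

We finish with the counting argument of~\cite{choi-single}. If $\tau<t$ are consecutive switches, then $F_\tau(\bZ_\tau)\ge F_\tau(\bZ_t)$ by Assumption~\ref{as:exact}, whereas $F_t(\bZ_t)>F_t(\bZ_\tau)+\Delta$ by~\eqref{eq:persist}. Adding the two gives $\Delta<2\|F_t-F_\tau\|_\infty$. Summing over consecutive switches yields $(\Nsw-1)\Delta\le2S_T$.
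\end{IEEEproof}

\subsection{Main Result}
\label{subsec:main}

Part~(i) of the following theorem is~\cite[Thm.~1]{choi-array}.

\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{as:reward}--\ref{as:exact} hold, let $\delta\in(0,1)$, and let $\beta$ satisfy~\eqref{eq:beta}. For any window $w=O(T)$ and any margin $\Delta>0$, with probability at least $1-\delta$, CoMoveUCB has
\begin{equation}
\cR_T=\tO\Big(\Delta T+\frac{M^3T}{\Delta\sqrt w}+w^{3/2}V_T\Big).
\label{eq:general}
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] if $w=\Theta\big(M(T/V_T)^{1/2}\big)$ and $\Delta=\Theta\big(M^{5/4}(V_T/T)^{1/8}\big)$, then
\begin{equation*}
\cR_T=\tO\big(M^{5/4}T^{7/8}V_T^{1/8}\big);
\end{equation*}
\item[(ii)] if $w=\Theta\big(M^{6/7}(T/V_T)^{4/7}\big)$ and $\Delta=\Theta\big(M^{9/7}(V_T/T)^{1/7}\big)$, then
\begin{equation*}
\cR_T=\tO\big(M^{9/7}T^{6/7}V_T^{1/7}\big).
\end{equation*}
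\end{enumerate}
For $\delta=1/T$, all three bounds also hold for $\mathbb E[\cR_T]$. For fixed $M$, the orders displayed in (i) and (ii) are $o(T)$ when $V_T=o(T)$.
\end{theorem}

\begin{IEEEproof}
Every loss in~\eqref{eq:regret} is at most $g_{\max}+c_{\mathrm e}M\rho_{\max}=O(M)$, so $\cR_T=O(MT)$ always. The first two terms of~\eqref{eq:general} sum to at least their geometric mean
\begin{equation*}
E\triangleq MT(M^2/w)^{1/4}.
\end{equation*}
Thus~\eqref{eq:general} is trivial if $w<M^2$, and we assume $w\ge M^2$.

\emph{The good event.} Apply Fact~\ref{fact:sn} to each of $\cW_1,\dots,\cW_T$ with $\delta'=\delta/(2T)$, and the sub-Gaussian tail bound to each of the at most $T+w$ noise terms. With probability at least $1-\delta$, the conclusion of Fact~\ref{fact:sn} holds for all these windows and
\begin{equation*}
|r_s|\le\bar r\triangleq g_{\max}+\sigma_\epsilon\sqrt{2\log\big(4(T+w)/\delta\big)}=\tO(1)
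\end{equation*}
for all $s$. We work on this event.

Fix $2\le t\le T$ and $\bZ\in\cC$, and let $\ba=\ba_{\cW_{t-1}}(\bZ)$. With sums over $s\in\cW_{t-1}$,
\begin{align*}
\mu_{t-1}(\bZ)-g_t(\bZ)
={}&\Big\langle g_t,\sum a_s\phi_s-\phi(\bZ)\Big\rangle+\sum a_s\epsilon_s\\
&+\sum a_s\big(g_s(\bx_s)-g_t(\bx_s)\big).
\end{align*}
We bound the three terms in absolute value. The first is at most $B\sigma_{t-1}(\bZ)$ by~\eqref{eq:identity}. For the second, the feature-space form of ridge regression reads $a_s=\langle\phi_s,\Lambda^{-1}\phi(\bZ)\rangle$ and $\sigma_{t-1}^2(\bZ)=\varrho\|\Lambda^{-1/2}\phi(\bZ)\|_{\mathcal H_k}^2$, with $\Lambda$ formed from $\cW_{t-1}$. The Cauchy--Schwarz inequality, Fact~\ref{fact:sn}, and~\eqref{eq:beta} then bound it by $(\beta-B)\sigma_{t-1}(\bZ)$. By~\eqref{eq:weights}, the third is at most
\begin{equation*}
v_t\triangleq\sigma_f\sqrt{w/\varrho}\sum_{s=t-w+1}^{t}\|g_s-g_{s-1}\|_\infty .
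\end{equation*}
Consequently, for all such $t$ and $\bZ$,
\begin{equation}
|\mu_{t-1}(\bZ)-g_t(\bZ)|\le\beta\sigma_{t-1}(\bZ)+v_t .
\label{eq:conf}
\end{equation}

\emph{Slots at rest.} Say that slot $t\ge2$ is \emph{at rest} if $\bx_{t-1}=\bZ_{t-1}$. Then $\bx_t=\bx_{t-1}$, so no energy is spent, and~\eqref{eq:persist} gives $U_{t-1}(\bZ)\le U_{t-1}(\bx_t)+\Delta+\tilde cMD$ for every $\bZ\in\cC$. By~\eqref{eq:conf}, applied at a maximizer of $g_t$ and at $\bx_t$, the loss of the slot is at most
\begin{equation*}
\Delta+\tilde cMD+2\beta\sigma_{t-1}(\bx_t)+2v_t .
\end{equation*}
By~\eqref{eq:upd-det}, $\sigma_{t-1}^2(\bx_t)\le(\varrho+\sigma_f^2)\ell_t^+$. Lemmas~\ref{lem:gain} and~\ref{lem:potential} and the Cauchy--Schwarz inequality give $\sum_t\sigma_{t-1}(\bx_t)=\tO(MT/\sqrt w)$. Each increment of the reward enters at most $w$ of the $v_t$, so $\sum_tv_t=O(w^{3/2}V_T)$. The slots at rest therefore lose in total
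\begin{equation}
\tO\big(\Delta T+M^2T/\sqrt w+w^{3/2}V_T\big).
\label{eq:rest}
\end{equation}

\emph{The other slots.} The array starts at its target and reaches any retained target within $H$ steps. A slot $t\ge2$ is thus at rest unless a switch occurred in one of the $H$ preceding slots, and at most $1+H\Nsw$ slots are not at rest. Each of them loses $O(M)$. Since $\beta=\tO(M)$ and $M\le\sqrt w$, Lemmas~\ref{lem:gain} and~\ref{lem:switch} bound their total loss by
\begin{equation}
O\big(M(1+\Nsw)\big)=\tO\Big(M+\frac{M^3T}{\Delta\sqrt w}\Big).
\label{eq:moving}
\end{equation}
Now $M^2T/\sqrt w\le E$ because $w\ge M^2$, and $M=O(E)$ because $w=O(T)$. Adding~\eqref{eq:rest} and~\eqref{eq:moving} proves~\eqref{eq:general}. For $\delta=1/T$, the complement of the good event adds only $O(M)=O(E)$ to $\mathbb E[\cR_T]$.

\emph{Tuning.} Let $\theta=M^2V_T/T$. Both settings have the form $\Delta=\Theta(M\alpha)$ and $w=\Theta(M^2\alpha^{-4})$, with $\alpha=\theta^{1/8}$ in (i) and $\alpha=\theta^{1/7}$ in (ii). In both, the claim is $\cR_T=\tO(MT\alpha)$. For $\theta>1$ it follows from $\cR_T=O(MT)$. For $\theta\le1$, the bound~\eqref{eq:general} reads $\tO\big(MT(\alpha+\theta\alpha^{-6})\big)$, and $\theta\le\alpha^7$.
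\end{IEEEproof}

\begin{remark}[Range of the variation budget]\label{rem:range}
In (i), the condition $w=O(T)$ means $V_T=\Omega(M^2/T)$. It is not stated in~\cite{choi-array}, but the estimates of order $T\sqrt{\gamma_w/w}$ used there presuppose it. Some condition of this kind is necessary, since the bound tends to zero with $V_T$ while even a static reward has to be learned. Our proof uses $V_T$ only as an upper bound on the variation, so a smaller variation is covered by putting $M^2/T$ in place of $V_T$ in (i). Whenever the bound in (i) is nontrivial, that is, when $\theta\le1$, the order in (ii) is smaller by the factor $\theta^{1/56}$.
\end{remark}

\begin{remark}[Maximization on a grid]\label{rem:grid}
The proof in~\cite{choi-array} also allows $F_t$ to be maximized exactly over the feasible points of a grid whose step $\Delta_g=O(D/T)$ divides $d$. The argument above then applies with $\max_\cC g_t$ replaced by the maximum over those points. Rounding all coordinates down preserves feasibility. Moreover,
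\begin{align*}
|g_t(\bx)-g_t(\bx')|^2&\le2B^2\big(\sigma_f^2-k(\bx,\bx')\big)\\
&=O\big(\|\bx-\bx'\|_\infty^2\big),
\end{align*}
because $h$ and $h_2$ are smooth and attain their maximum, one, at the origin. The grid therefore adds $O(T\Delta_g)=O(1)$ to the regret, and no Lipschitz bound on the acquisition function is needed.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We proved the regret guarantee of CoMoveUCB from the ridge regression updates, a Taylor truncation, and one standard concentration inequality. A single log-determinant pays for both the exploration and the movement, and the movement is bounded for any bounded observations. The variation of the reward then enters only through the bias of the estimate, which shortens the proof and permits the rate $T^{6/7}V_T^{1/7}$. We have not addressed whether this rate is the best possible for the algorithm.

\begin{thebibliography}{99}

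\bibitem{zhu2024}
L.~Zhu, W.~Ma, and R.~Zhang, ``Movable antennas for wireless communication: Opportunities and challenges,'' \emph{IEEE Commun. Mag.}, vol.~62, no.~6, 2024.

\bibitem{choi-single}
W.~Choi, Y.~Tae, J.~Lee, and S.~Hong, ``Positioning a movable antenna without CSI: A kernelized bandit under costly movement,'' arXiv:2609.27226, 2026.

\bibitem{choi-array}
W.~Choi, Y.~Tae, J.~Lee, and S.~Hong, ``CSI-free positioning of movable antennas for IoT networks: A compositional kernelized bandit,'' arXiv:2610.01285, 2026.

\bibitem{srinivas2010}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger, ``Gaussian process optimization in the bandit setting: No regret and experimental design,'' in \emph{Proc. ICML}, 2010.

\bibitem{cheung2019}
W.~C. Cheung, D.~Simchi-Levi, and R.~Zhu, ``Learning to optimize under non-stationarity,'' in \emph{Proc. AISTATS}, 2019.

\bibitem{touati2020}
A.~Touati and P.~Vincent, ``Efficient learning in non-stationary linear Markov decision processes,'' arXiv:2010.12870, 2020.

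\bibitem{zhou2021}
X.~Zhou and N.~Shroff, ``No-regret algorithms for time-varying Bayesian optimization,'' arXiv:2102.06296, 2021.

\bibitem{vakili-simple}
S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.-S. Shiu, ``Optimal order simple regret for Gaussian process bandits,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NeurIPS}, 2011.

\bibitem{vakili-gain}
S.~Vakili, K.~Khezeli, and V.~Picheny, ``On information gain and regret bounds in Gaussian process bandits,'' in \emph{Proc. AISTATS}, 2021.

\bibitem{little1984}
G.~Little and J.~B. Reade, ``Eigenvalues of analytic kernels,'' \emph{SIAM J. Math. Anal.}, vol.~15, no.~1, pp.~133--136, 1984.

\bibitem{janz2026}
D.~Janz, A.~Akhavan, and A.~B. Tsybakov, ``Maximum effective dimension and information gain,'' arXiv:2608.24450, 2026.

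\bibitem{abbasi-thesis}
Y.~Abbasi-Yadkori, ``Online learning for linearly parametrized control problems,'' Ph.D. dissertation, Univ. of Alberta, 2013.

\bibitem{whitehouse2023}
J.~Whitehouse, Z.~S. Wu, and A.~Ramdas, ``On the sublinear regret of GP-UCB,'' in \emph{Proc. NeurIPS}, 2023.

\end{thebibliography}

\end{document}
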